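# Waiting time and shadow prices—A short proof that the last fish in the linear fishery is worth infinity when growth beats discounting

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the textbook fishery with a constant price and costless harvesting, the shadow price tends to infinity as the stock goes to zero, provided the intrinsic growth rate exceeds the discount rate (Nævdal, 2016). This paper proves that theorem with one-variable calculus. A single function, built from the time the stock takes to grow, bounds the revenue of every harvesting plan, and at low stocks the bound is attained by waiting. The growth function need not be concave or continuously differentiable. Nævdal's companion result, that stock times shadow price tends to zero, is proved for this fishery and for increasing, differentiable value functions that are bounded and concave near zero. An example shows that it is false without some such restriction.

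*JEL classifications:* C61, Q22

*Keywords:* Catastrophic risk, Fisheries, Optimal control, Shadow prices

## 1. Introduction

A planner who faces the possible collapse of a resource needs to know what the resource would be worth afterwards. The possibility that its marginal value is infinite has received much attention since Weitzman (2009). Nævdal (2016) showed that this happens in the linear fishery of Clark and Munro (1975), although every derivative in that model is finite. It is enough that small stocks grow faster than the discount rate.

The purpose of this paper is to prove that theorem more simply. The original proof sets up the optimal control conditions and invokes the monotonicity theorem of Hartl (1987). It then eliminates time and solves a differential equation for the co-state. The limit is found by a case distinction, L'Hôpital's rule and a sign argument. Here these steps are replaced by one elementary limit and one inequality, which give both the formula for the shadow price and its behavior at zero. We also revisit Nævdal's second result, on total collapse, which needs an additional hypothesis.

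The inequality is borrowed from the theory of stochastic harvesting (Alvarez and Shepp, 1998; Alvarez, 2000). There, the value of a stock below the harvesting threshold is a multiple of an increasing function $\psi$, and with a constant price the threshold minimizes $\psi'$. Stockbridge and Zhu (2011, Proposition 3.2) assume that such a threshold exists, use $\psi$ to bound the revenue of every plan, and exhibit a plan that attains the bound. Our Proposition 2 is their argument with the noise removed. What is added is the observation that, without noise, the limit $\psi'(0+)=\infty$ is elementary and does two jobs: it keeps the threshold away from zero, and it gives the infinite shadow price.

The optimal plan is the familiar most rapid approach path (Spence and Starrett, 1975). Nævdal and Skonhoft (2018) extend the infinite shadow price to fisheries with bounded marginal benefit of harvesting, and show that low stocks should then be left unharvested. Appendix A obtains a result of that kind by the present method. None of the works cited is needed for the proofs below.

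## 2. How one inequality determines the shadow price—why it pays to wait

Let the price $p$, the discount rate $\rho$ and the carrying capacity $K$ be positive. The growth function $G$ is differentiable on $[0,K]$ and positive on $(0,K)$, with $G(0)=G(K)=0$. As in Nævdal (2016), we assume that

$$\rho<G'(0)<\infty \tag{1}$$

and that the harvesting capacity satisfies $\bar u\ge\max G$. The capacity assumption is removed in Appendix A.

A *plan* from $x_0\in(0,K)$ is a measurable harvest rate $u(t)\in[0,\bar u]$ together with an absolutely continuous stock $x(t)\in[0,K]$, such that $x(0)=x_0$ and $\dot x=G(x)-u$ almost everywhere. The value function and the shadow price are

$$V(x_0)=\sup_{\text{plans}}\int_0^\infty pu\,e^{-\rho t}\,dt,\qquad \mu=V'. \tag{2}$$

Differentiability of $V$ at low stocks will be proved, not assumed.

Since $G$ vanishes and is differentiable at both endpoints, there is a constant $C$ with $G(x)\le C\min\{x,K-x\}$. Along any plan, $e^{-Ct}x$ is therefore non-increasing and $e^{Ct}(K-x)$ is non-decreasing. Thus an extinct stock stays extinct and yields nothing, and the stock never reaches $K$.

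Fix any $a\in(0,K)$ and define, on $(0,K)$,

$$\psi(x)=\exp\left(\int_a^x\frac{\rho}{G(y)}\,dy\right),\qquad\text{so that}\qquad \psi'(x)=\frac{\rho\,\psi(x)}{G(x)}. \tag{3}$$

An unharvested stock grows from $x$ to $b$ in time $\int_x^b dy/G(y)$. Hence $\psi(x)/\psi(b)$ is the discount factor for that wait.

**Proposition 1.** Under Eq. (1), $\psi'(x)\to\infty$ as $x\to0$ and as $x\to K$. Consequently $\psi'$ attains a positive minimum at some $x^*\in(0,K)$.

**Proof.** By Eq. (3),

$$\psi'(x)=\frac1a\cdot\frac{\rho x}{G(x)}\cdot\exp\left(\int_x^a\Big(1-\frac{\rho y}{G(y)}\Big)\frac{dy}{y}\right). \tag{4}$$

As $x\to0$, the ratio $\rho x/G(x)$ tends to $\rho/G'(0)$, which lies strictly between 0 and 1. The integral therefore tends to $+\infty$, and so does $\psi'(x)$. As $x\to K$, we have $\psi(x)\ge1$ and $G(x)\to0$, so again $\psi'(x)\to\infty$. The minimum exists because $\psi'$ is continuous and positive. □

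We can now prove the main theorem.

**Proposition 2.** Assume Eq. (1) and $\bar u\ge\max G$. Then

$$V(x)=p\,\frac{\psi(x)}{\psi'(x^*)}\qquad\text{for }0<x\le x^*. \tag{5}$$

In particular, $\mu(x)=p\,\psi'(x)/\psi'(x^*)\to\infty$ as $x\to0$.

**Proof.** Take any plan from $x_0\le x^*$. Until extinction, if it occurs, Eq. (3) gives for almost every $t$

$$-\frac{d}{dt}\Big[e^{-\rho t}\psi(x)\Big]=e^{-\rho t}\psi'(x)\,u\;\ge\;\psi'(x^*)\,u\,e^{-\rho t}. \tag{6}$$

Integrating and using $\psi>0$ shows that the plan earns at most $p\,\psi(x_0)/\psi'(x^*)$.

Now consider the plan that waits until the stock reaches $x^*$ and then harvests $G(x^*)$ forever. It earns

$$\frac{\psi(x_0)}{\psi(x^*)}\cdot\frac{p\,G(x^*)}{\rho}=p\,\frac{\psi(x_0)}{\psi'(x^*)}.$$

This proves Eq. (5), and the limit follows from Proposition 1. □

The proof is now complete, and it remains only to match it with the original statement. Written out, the shadow price is

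$$\mu(x)=p\,\frac{G(x^*)}{G(x)}\exp\left(-\int_x^{x^*}\frac{\rho}{G(y)}\,dy\right),\qquad 0<x\le x^*, \tag{7}$$

where the derivative at $x^*$ is taken from the left. Since $\psi''=\rho\psi\,(\rho-G')/G^2$ vanishes at the minimum of $\psi'$, we have $G'(x^*)=\rho$. Thus Eq. (7) is the co-state formula in Nævdal's Proposition 1, with steady state $(x^*,p)$, and its limit is his Proposition 2. If $G'=\rho$ has several roots, using another one in Eq. (7) only multiplies the right-hand side by a positive constant, so the limit is the same.

As an illustration, let $G(x)=rx(1-x/K)$ and $\theta=\rho/r<1$. Then $\psi$ is proportional to $(x/(K-x))^\theta$, and $x^*=K(1-\theta)/2$. Near zero, the value of the stock is of order $x^\theta$ and the shadow price is of order $x^{\theta-1}$.

## 3. The *ex post* shadow price in a total collapse—when it drops out

Suppose that a catastrophe reduces the stock from $x>0$ to $z=(1-\alpha)x$. In the optimality conditions that apply before the catastrophe (Nævdal, 2016, Eq. (18)), the *ex post* shadow price appears only through the term

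$$(1-\alpha)\,\mu\big((1-\alpha)x\big)=\frac{z\,\mu(z)}{x}. \tag{8}$$

It drops out in a total collapse, $\alpha\to1$, exactly when $z\mu(z)\to0$. In the next result $V$ may come from any model. An increasing $V$ that is bounded near zero can always be normalized so that $V(z)\to0$ as $z\to0$.

**Proposition 3.** Let $V$ be differentiable on an interval $(0,b)$, with $\mu=V'\ge0$ and $V(z)\to0$ as $z\to0$. If $z\mu(z)$ has a limit as $z\to0$, finite or infinite, then that limit is zero. The limit exists if $V$ is concave near zero. It also exists, and is zero, in the fishery of Proposition 2.

**Proof.** Put $V(0)=0$. By the mean value theorem, $V(z)=z\mu(\xi)$ for some $\xi\in(0,z)$. Hence $0\le\xi\mu(\xi)\le V(z)\to0$, so zero is the only possible limit. If $V$ is concave, then $\mu(z)\le\mu(\xi)$, and so $0\le z\mu(z)\le V(z)\to0$.

In the fishery, $G(y)\le Cy$ implies $\psi(z)\to0$, so $V(z)\to0$. Eqs. (3) and (5) then give $z\mu(z)=V(z)\,\rho z/G(z)\to0$. □

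This is narrower than Nævdal's Proposition 3 as printed, which assumes only that $V(0)=0$ and $\mu\to\infty$. It does cover the three outcomes listed in his Eq. (21), since the limit exists in each of them. His proof uses $h(y)/y-h'(y)\to0$ for a function $h$ vanishing at zero, and this fails for $h(y)=\sqrt y$.

The two printed hypotheses are in fact insufficient. On $(0,1)$, let $\mu(z)$ be $z^{-1/2}$ plus, for each $n\ge1$, a triangular spike centered at $2^{-n}$ with height $2^n$ and base $8^{-n}$. The spikes have finite total area, so $V(z)=\int_0^z\mu$ is continuously differentiable on $(0,1)$ and tends to zero at zero. It is the value function of a problem with a constant stock and utility $\rho V(x)$. Here $\mu\to\infty$, yet $z\mu(z)\ge1$ at every $z=2^{-n}$.

## 4. Summary and conclusion

In the linear fishery with ample capacity, the value of a small stock is a constant multiple of the discount factor for waiting until it has recovered. When the intrinsic growth rate exceeds the discount rate, that factor has infinite slope at zero, and hence so does the value function. The product of stock and shadow price nevertheless tends to zero, so the infinite shadow price drops out of the optimality conditions for a total collapse. The same holds for any increasing, differentiable value function that is bounded and concave near zero.

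## Appendix A. Limited capacity and other utility functions

This appendix is not used above. It covers every capacity $\bar u>0$ and the utility $pu+H(x)$ with increasing $H$, which Nævdal (2016) discusses after his theorem. It also covers continuous concave utilities $D(u)$ with $0<D'(0)<\infty$. In each of these cases the last hypothesis below holds for small $a$.

**Proposition 4.** Let $G$ be as in Section 2, including Eq. (1), and let $\bar u>0$. Replace $pu$ in Eq. (2) by a continuous function $F(x,u)$ on $[0,K]\times[0,\bar u]$. Assume that $H(x)=F(x,0)$ is non-decreasing and that $F(x,u)\le H(x)+pu$. Assume also that $G(a)\le\bar u$ and $F(a,G(a))>H(a)$ for some $a\in(0,K)$. Then $V$ is continuously differentiable on some interval $(0,\delta)$, and $V'(x)\to\infty$ as $x\to0$.

**Proof.** Subtract a constant from $F$ so that $H(0)=0$, and use this $a$ in Eq. (3). Holding the stock at $a$ shows that $c=V(a)-H(a)/\rho>0$. By Proposition 1, choose $\delta<a$ with $c\psi'\ge p$ on $(0,\delta]$.

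For $0<x\le b\le a$, waiting until the stock reaches $b$ gives

$$V(x)\ge W_b(x):=\psi(x)\left[\frac{V(b)}{\psi(b)}+\int_x^b\frac{H(y)}{G(y)\psi(y)}\,dy\right].$$

Differentiation gives $GW_b'=\rho W_b-H$. Since $\rho/(G\psi)=-(1/\psi)'$ and $H$ is non-decreasing,

$$\frac{\rho W_b(x)-H(x)}{\psi(x)}\ge\frac{\rho V(b)-H(x)}{\psi(b)}\ge\frac{\rho V(b)-H(b)}{\psi(b)}. \tag{9}$$

Taking $b=a$ and $x=\delta$, and using $V\ge W_a$, yields $\rho V(\delta)-H(\delta)\ge\rho c\,\psi(\delta)$. In particular, $W=W_\delta$ is positive. Taking $b=\delta$ in Eq. (9) now yields $W'\ge c\psi'\ge p$ on $(0,\delta)$.

Consider any plan from $x_0<\delta$, and let $\tau$ be the first time its stock leaves $(0,\delta)$. For almost every $t<\tau$,

$$-\frac{d}{dt}\Big[e^{-\rho t}W(x)\Big]=e^{-\rho t}\big(H(x)+W'(x)u\big)\ge e^{-\rho t}F(x,u).$$

If the stock leaves at $\delta$, the payoff before $\tau$ is at most $W(x_0)-e^{-\rho\tau}V(\delta)$, and the payoff afterwards is at most $e^{-\rho\tau}V(\delta)$. If it leaves at zero, or never leaves, the payoff before $\tau$ is at most $W(x_0)$ and nothing is earned afterwards. Hence $V=W$ on $(0,\delta)$, and $V'\ge c\psi'\to\infty$. □
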